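\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\bv}{\overline{v}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hM}{\widehat{\mathbb{M}}}
\newcommand{\hC}{\widehat{\mathbb{C}}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\oP}{o_{\mathrm{P}}}
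\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{\bf Forward selection in factorial designs\\ without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Wang and Ding proved that forward selection recovers the nonzero effects of a completely randomized $2^K$ factorial experiment with $N$ units. Their theorem requires bounded potential outcomes, arms of comparable size, and fewer than $N^{1/3}$ nonzero effects. We remove all three restrictions. Our tool is a maximal inequality that holds for every finite population and every allocation with at least two units per arm. It shows that the original algorithm is consistent under a signal condition that is necessary up to a constant, provided that the estimated standard error does not fall below its mean by a factor of order $\sqrt{\log N}$. This proviso allows skewed outcomes with infinite-variance tails, and no selection rule can do without it in general. Under heavy tails, however, $t$-tests need more signal than is necessary. We give a modified forward procedure that, in nearly uniform designs, attains the minimax signal threshold up to a constant for every profile of outcome magnitudes, without knowing the profile. With $p$ candidate effects and tail index $q\in(1,2)$, this threshold has order $(\log p/N)^{1-1/q}$. All randomness comes from the treatment assignment.
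\end{abstract}

\section{Introduction}

\subsection{Factorial experiments: heavy tails and unequal arms}

A $2^K$ factorial experiment has $2^K-1$ main effects and interactions, and the analyst usually wants a short list of those that matter. Forward selection builds this list one order at a time. It tests the main effects, then the two-way interactions whose parents survived, and so on.

\citet{SWD}, henceforth SWD, justified this procedure using only the randomization. Their Theorem~1 considers Bonferroni $t$-tests at levels of order $N^{-\delta'}$ and shows that the output is exactly the set of nonzero effects with probability tending to one. Besides effect heredity, it assumes that
\begin{enumerate}
\item[(a)] all arms have comparable sizes;
\item[(b)] the centered potential outcomes are uniformly bounded, their variances are bounded away from zero, and the arm means have a well-conditioned correlation matrix;
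\item[(c)] the number of nonzero effects has order $N^{\delta''}$ with $\delta''<1/3$;
\item[(d)] the nonzero effects have order $N^{\delta}$ with $-1/2<\delta\le0$.
\end{enumerate}

Assumption (a) excludes a design with one very large reference arm. Assumption (b) is a poor description of outcomes such as revenue or medical spending, where a few units can account for most of the variation. The proof of SWD applies a Berry--Esseen bound to each $t$-statistic and adds up the errors. When a few units dominate, a $t$-statistic is in general not even asymptotically normal \citep{CKW}. A theory for such outcomes therefore needs a different argument. It must also decide whether the $t$-test remains the right selection step.

\subsection{Our contributions and literature review}

We make three contributions. Table~\ref{tab} lists the resulting signal requirements.

First, we prove an inequality with no assumption on the outcomes (Theorem~\ref{thm:max}). Let $\hv$ be the usual estimated standard error, which is the same for all factorial effects. The largest of any $p$ estimation errors is at most $\sqrt{2\log p}\,\hv$ plus a remainder whose mean is at most a universal multiple of $\E\hv$. By comparison, the finite-sample intervals of \citet{Sandoval} and \citet{Freidling} require known bounds on the outcomes. \citet{CKW} allow dominant units but study one contrast between two arms. \citet{NE} give simultaneous inference for factorial effect modifiers with independent sampling and fixed $K$.

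Second, we strengthen Theorem~1 of SWD without changing their algorithm (Theorem~\ref{thm:t}). A single stability condition on $\hv$ replaces (a)--(c). A signal condition that is necessary up to a constant replaces (d). The order of the stability condition cannot be relaxed for any selection rule (Proposition~\ref{prop:need}). The obstruction is an unobserved extreme outcome, as in \citet{BS} and \citet[Proposition~4.3]{CKW}.

Third, we find the minimax signal threshold for arbitrary tails and a forward procedure that attains it (Theorems~\ref{thm:new} and~\ref{thm:minimax}). Exact recovery is well understood in the Gaussian sequence model \citep{BNST}, and \citet{GS} study sequence models with heavy-tailed coordinates. The factorial problem differs because one extreme outcome enters all the estimates at once. The rate that we obtain for tail index $q$ is the rate for estimating a single mean at confidence level $1-1/p$ \citep{DLLO}.

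Our proofs draw on several earlier ideas. The new critical value is a version of the $K$-functional between $\ell_1$ and $\ell_2$, which \citet{MS} used to describe Rademacher sums. Lemma~\ref{lem:hyp} is a variant of the self-normalized exponential inequalities of \citet{BT} and \citet{Delyon}. Lemma~\ref{lem:split} is in the spirit of \citet{KS} and \citet{JS}. The permanent bound of \citet{BC} handles the dependence created by complete randomization. For independent summands, Nemirovski's inequality \citep{DGVW} already bounds a maximum by a multiple of $\sqrt{\log p}$ times a root second moment. Theorem~\ref{thm:max} instead has the Gaussian leading constant, an observable normalizer, and a remainder involving only the first moment of that normalizer.

\begin{table}[ht]
\centering
\caption{Signal scales for selection consistency}\label{tab}
\small
\begin{tabular}{llccc}
\toprule
Outcomes & Allocation & SWD & Algorithm \ref{alg:t} & Algorithm \ref{alg:new}\\
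\midrule
Bounded & nearly uniform & under (a)--(d) & $\sqrt{\log N/N}$ & $\sqrt{\log p/N}$\\
Lindeberg & arbitrary & not covered & $v_N\sqrt{\log N}$ & $v_N\sqrt{\log p}$\\
Tail index $q\in(1,2)$ & nearly uniform & not covered & $N^{1/q-1}\sqrt{\log N}$ & $(\log p/N)^{1-1/q}$\\
Any magnitudes $r$ & nearly uniform & not covered & $\|r\|_2\sqrt{\log N}/N$ & $\|r\|_{(\ell_p)}/N$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\textwidth}{Note: Selection is consistent when the smallest nonzero effect has larger order than the entry, with a slowly growing margin in Algorithm~\ref{alg:new}. Algorithm~\ref{alg:t} is the procedure of SWD. Here $v_N^2=\E\hv^2$, and $p$ is the number of candidate effects. Proposition~\ref{prop:stable} and Theorem~\ref{thm:minimax} define the settings.}
\end{table}

\subsection{Notation}

Write $[K]=\{1,\dots,K\}$ and $a_+=\max(a,0)$. Put $\ell_m=\sqrt{2\log m}$ for $m\ge1$ and $\ell_0=0$. Let $\Phi$ be the standard normal distribution function. The letter $C$ denotes a universal constant that may change from line to line. Limits are taken as $N\to\infty$, and the population and the design may vary with $N$.

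For $y\in\mathbb R^N$ and $t\ge0$, define
\[
\|y\|_{(t)}=\max\{w^\top y:\ \|w\|_2\le t,\ \|w\|_\infty\le4\}.
\]
This seminorm is invariant under permutations and sign changes, and it is nondecreasing in $t$ and in each $|y_i|$. It satisfies $\|y\|_{(t)}\le\min(t\|y\|_2,4\|y\|_1)$ and $\|y\|_{(ct)}\le c\|y\|_{(t)}$ for $c\ge1$. It equals $t\|y\|_2$ when $t\|y\|_\infty\le4\|y\|_2$. In particular, $\|y\|_{(1)}=\|y\|_2$.

\section{Setup of factorial designs}

\subsection{Potential outcomes and factorial effects}

We use the framework of \citet{DPR} with the normalization of SWD. There are $K\ge2$ binary factors and $Q=2^K$ arms $z\in\{-1,1\}^K$. Unit $i\in[N]$ has a fixed potential outcome $Y_i(z)$ in each arm. Let
\[
\overline Y(z)=\frac1N\sum_{i=1}^NY_i(z),\qquad e_i(z)=Y_i(z)-\overline Y(z),\qquad S(z)=\frac1{N-1}\sum_{i=1}^Ne_i(z)^2 .
\]
For $\cK\subset[K]$, put $g_\cK(z)=\prod_{k\in\cK}z_k$. The factorial effect indexed by $\cK$ is
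\[
\tau_\cK=Q^{-1}\sum_zg_\cK(z)\overline Y(z).
\]
Its order is $|\cK|$, and its parents are the sets obtained by deleting one element of $\cK$.

Fix a maximal order $D\le K$. The target of selection is
\[
\bbM^\star=\bigcup_{d=1}^D\bbM_d^\star,\qquad \bbM^\star_d=\{\cK:|\cK|=d,\ \tau_\cK\ne0\}.
\]
Let $s=|\bbM^\star|$ and $\tau_{\min}=\min_{\cK\in\bbM^\star}|\tau_\cK|$, with $\tau_{\min}=\infty$ if $s=0$. Effects of order above $D$ are unrestricted.

\subsection{Treatment assignment, observed data, and estimation}

The arm sizes $N(z)\ge2$ are fixed and sum to $N$. The assignment $(Z_1,\dots,Z_N)$ is uniform over all assignments with these sizes, and we observe $Y_i=Y_i(Z_i)$. We call the design \emph{nearly uniform} if $\underline c\le QN(z)/N\le\overline c$ for all $z$, where $\underline c,\overline c>0$ are constants. We assume this only where stated.

Let $\widehat Y(z)$ and $\widehat S(z)$ be the sample mean and variance in arm $z$. In every working model, the weighted regression of SWD gives the coefficient and standard error
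\[
\htau_\cK=Q^{-1}\sum_zg_\cK(z)\widehat Y(z),\qquad \hv=\Big\{Q^{-2}\sum_z\widehat S(z)/N(z)\Big\}^{1/2}.
\]
Write $\bv=\E\hv$. We also use the scaled residuals and their seminorm,
\[
\widehat R_i=\frac{Y_i-\widehat Y(Z_i)}{Q\sqrt{N(Z_i)\{N(Z_i)-1\}}},\qquad \hth(t)=\|\widehat R\|_{(t)} .
\]
Since $\|\widehat R\|_2=\hv$, we have $\hth(t)\le t\hv$. Equality holds if every $|\widehat R_i|$ is at most $4\hv/t$.

\subsection{An example with heavy-tailed outcomes}

\begin{example}[Pareto baseline]\label{ex}
Let $Y_i(z)=\mu(z)+(N/i)^{1/q}$ with $1<q<2$. The treatment effects are constant across units. The largest residual and $\{\sum_ie_i(z)^2\}^{1/2}$ both have order $N^{1/q}$, so one unit carries a fixed share of the variation. Assumption (b) fails under every rescaling of the outcomes.
\end{example}

\section{Forward selection in factorial experiments}

We first recall the procedure, then state the maximal inequality, and finally use it to prove consistency.

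\subsection{The forward selection procedure}

For a collection $\bbM$ of sets of size $d-1$, let $\mathtt H_d(\bbM)$ be the collection of sets of size $d$ that are eligible for testing. All main effects are eligible when $d=1$. For $d\ge2$, the analyst chooses one of three rules. Strong heredity requires all parents to be in $\bbM$, weak heredity requires at least one, and the third rule imposes no requirement. Each rule is monotone in $\bbM$.

A \emph{forward pass} with thresholds $h_1,\dots,h_D$ computes
\[
\hC_d=\mathtt H_d(\hM_{d-1}),\qquad \hM_d=\{\cK\in\hC_d:|\htau_\cK|>h_d\}\qquad(d=1,\dots,D),
\]
and returns $\hM=\bigcup_{d=1}^D\hM_d$. Orders with no candidates are skipped.

\begin{algorithm}[Forward selection with $t$-tests, as in SWD]\label{alg:t}
Given levels $\alpha_1,\dots,\alpha_D\in(0,1)$, run a forward pass with $h_d=\Phi^{-1}\{1-\alpha_d/(2|\hC_d|)\}\,\hv$.
\end{algorithm}

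A pass that makes no mistakes tests the candidates $\bbC^\star_d=\mathtt H_d(\bbM^\star_{d-1})$. Define
\[
p_d=|\bbC_d^\star|,\qquad p=\sum_{d=1}^Dp_d,\qquad t_d=\Phi^{-1}\{1-\alpha_d/(2p_d)\}.
\]
Note that $K\le p<Q\le N/2$.

\subsection{A maximal inequality for every finite population}

\begin{theorem}[Maximal inequality]\label{thm:max}
For every finite population, every allocation with $N(z)\ge2$, and every nonrandom nonempty collection $\bbC$ of subsets of $[K]$,
\[
\E\Big\{\max_{\cK\in\bbC}|\htau_\cK-\tau_\cK|-\hth(\ell_{|\bbC|})\Big\}_+\le C\,\bv .
\]
In particular, the same bound holds with $\sqrt{2\log|\bbC|}\,\hv$ in place of $\hth(\ell_{|\bbC|})$.
\end{theorem}

The remainder in Theorem~\ref{thm:max} does not grow with $|\bbC|$. The reason is that all factorial estimates combine the same outcomes and differ only in signs. Skewness and extreme outcomes therefore have to be paid for only once.

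The leading constant matters for Algorithm~\ref{alg:t}. If $p_d$ is a fixed power of $N$ and $\delta'$ is small, then $t_d/\ell_{p_d}$ is close to one. An argument that loses a constant factor, such as symmetrization, would not cover this case.

\subsection{Consistency of forward selection}

We need two conditions. The first is the heredity assumption of SWD. It is vacuous for the rule that tests every effect.

\begin{condition}[Heredity]\label{cond:her}
$\bbM_d^\star\subset\bbC_d^\star$ for all $d\in[D]$.
\end{condition}

\begin{condition}[Stable standard error]\label{cond:stable}
We have $\bv>0$ and $\bv/\hv=\oP(\sqrt{\log N})$.
\end{condition}

Condition~\ref{cond:stable} is one-sided and scale-free. It does not require $\hv$ to be consistent for any quantity, and it allows $\bv$ to be far smaller than the standard deviation of $\htau_\cK$.

\begin{theorem}[Consistent selection property]\label{thm:t}
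Assume Conditions~\ref{cond:her} and~\ref{cond:stable}. Run Algorithm~\ref{alg:t} with $\alpha_d=\Theta(N^{-\delta'})$ uniformly in $d$, where $\delta'>0$ is fixed.
\begin{enumerate}
\item[(i)] We have $\bbP(\hM=\bbM^\star)\to1$ if, for some $\epsilon>0$,
\[
\bbP\big[\,|\tau_\cK|\ge\{(1+\epsilon)t_d+\ell_s\}\hv\ \text{ for all } d\in[D],\ \cK\in\bbM_d^\star\,\big]\to1 .
\]
\item[(ii)] Conversely, if $\bbP(\hM=\bbM^\star)\to1$, then for every $\epsilon>0$,
\[
\bbP\big[\,|\tau_\cK|\ge(1-\epsilon)t_d\hv\ \text{ for all } d\in[D],\ \cK\in\bbM_d^\star\,\big]\to1 .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:t} places no restriction on $s$, on $D$, or on the relative arm sizes. Since $t_d=\Theta(\sqrt{\log N})$ and $s<N$, its two signal conditions agree up to a constant. They agree to first order when $s=N^{o(1)}$.

We next verify Condition~\ref{cond:stable} in three settings.

\begin{proposition}[Sufficient conditions for stability]\label{prop:stable}
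In each setting below, $\bv=O(v_N)$ and $v_N/\hv=\OP(1)$. Hence Condition~\ref{cond:stable} holds.
\begin{enumerate}
\item[(i)] \emph{Lindeberg condition.} The allocation is arbitrary, and $v_N^2=Q^{-2}\sum_zS(z)/N(z)>0$. With $x_i(z)=e_i(z)/\{QN(z)\}$, for every $\epsilon>0$,
\[
v_N^{-2}\sum_{i,z}\frac{N(z)}N\,x_i(z)^2\,\mathbf 1\{|x_i(z)|>\epsilon v_N\}\to0 .
\]
\item[(ii)] \emph{Tail index $q\in(1,2)$.} The design is nearly uniform, and $v_N=N^{1/q-1}$. There are constants $c_1,c_2>0$ such that, in every arm, $G_z(y)=N^{-1}|\{i:|e_i(z)|>y\}|$ satisfies
\[
G_z(y)\le c_2y^{-q}\quad(y\ge1),\qquad G_z(y)\ge c_1y^{-q}\quad(1\le y\le c_1N^{1/q}).
\]
In this setting we also have $\E\hth(t)=O\{(t^2/N)^{1-1/q}\}$ uniformly over $1\le t^2\le N$.
\item[(iii)] \emph{Matched residuals.} The design is nearly uniform, and $v_N=\sqrt T/N$, where $T=\max_z\sum_ie_i(z)^2>0$. For a constant $\eta>0$,
\[
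\sum_i\min_ze_i(z)^2\ge\eta T .
\]
In this setting we also have $\bv\le\sqrt2\,v_N/\underline c$ and $\bbP(\hv<\sqrt{\eta/2}\,v_N/\overline c)\le64/(\eta^2N)$.
\end{enumerate}
\end{proposition}

Setting (ii) allows any skewness and any dependence among the potential outcomes of a unit. Setting (iii) is a many-arm analogue of the aggregate matching condition of \citet{CKW}. It holds with $\eta=1$ under constant treatment effects, however heavy the tails are. Markov's inequality gives $\hv=\OP(v_N)$ in all three settings, so Theorem~\ref{thm:t} has the following consequence.

\begin{corollary}\label{cor}
Assume Condition~\ref{cond:her} and one of the settings of Proposition~\ref{prop:stable}, and choose $\alpha_d$ as in Theorem~\ref{thm:t}. Algorithm~\ref{alg:t} is consistent if $\tau_{\min}/(v_N\sqrt{\log N})\to\infty$. It is inconsistent if this ratio tends to zero.
\end{corollary}

Corollary~\ref{cor} contains Theorem~1 of SWD. Under (a) and (b), $v_N=\Theta(N^{-1/2})$ and $\max_{i,z}|x_i(z)|=O(N^{-1})$, so setting (i) applies. Assumption (d) then gives the signal condition. Neither (c) nor the condition on the correlation matrix is used. For tail index $q$, the requirement $\delta>-1/2$ becomes $\delta>1/q-1$.

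Finally, the order in Condition~\ref{cond:stable} is the best possible.

\begin{proposition}[Necessity of stability]\label{prop:need}
Let all arms have equal size and let $\kappa\ge1$. There are two populations that satisfy Condition~\ref{cond:her},
\[
\bbP(\tau_{\min}\ge\kappa\hv)=1,\qquad \bbP(\bv\le4\kappa\hv)\ge1-64/N,
\]
and such that every selection rule errs with probability at least $1/4$ on one of them.
\end{proposition}

Take $\kappa$ to be a large constant times $\sqrt{\log N}$. Both populations then satisfy the signal condition of Theorem~\ref{thm:t}(i), and $\bv/\hv=\OP(\sqrt{\log N})$. Thus that theorem becomes false, for every selection rule, if $\oP$ is replaced by $\OP$ in Condition~\ref{cond:stable}.

\section{Optimal forward selection under heavy tails}

\subsection{A modified forward selection procedure}

One extreme outcome shifts every estimate by its own weighted size. It can raise the threshold of Algorithm~\ref{alg:t} by $t_d$ times as much. Theorem~\ref{thm:max} shows that the smaller quantity $\hth$ is enough. We would like to evaluate $\hth$ at $\ell_p$, but $p$ is unknown. The next algorithm finds it by a self-consistency check.

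\begin{algorithm}[Forward selection with a tail-adaptive threshold]\label{alg:new}
Fix a margin $\Delta\ge1$. For $P=1,2,\dots$, run a forward pass with the common threshold
\[
h(P)=\hth(\ell_P)+\Delta\hv .
\]
Return the output of the first pass that tests at most $P$ candidates in total.
\end{algorithm}

The search stops at $P=Q$ at the latest. It uses the same estimates $\htau_\cK$ as Algorithm~\ref{alg:t} and needs no information about the tails.

\subsection{Theoretical properties under heavy tails}

\begin{theorem}[Finite-sample guarantee for Algorithm~\ref{alg:new}]\label{thm:new}
Assume Condition~\ref{cond:her}, and let $\kappa\ge1$. Outside an event of probability at most
\begin{equation}\label{eq:risk}
\frac{C\kappa}{\Delta}+\bbP(\kappa\hv<\bv)+\bbP\{\tau_{\min}\le\hth(\ell_p)+\hth(\ell_s)+2\Delta\hv\},
\end{equation}
Algorithm~\ref{alg:new} returns $\hM=\bbM^\star$, and the intervals $\htau_\cK\pm\{\hth(\ell_{|\hM|})+\Delta\hv\}$ cover $\tau_\cK$ for all $\cK\in\hM$. For any $L>0$, the last term in \eqref{eq:risk} is at most $C/L$ if
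\[
\tau_{\min}>\E\hth(\ell_p)+\E\hth(\ell_s)+L\Delta\bv .
\]
\end{theorem}

In the settings of Proposition~\ref{prop:stable}, the bound \eqref{eq:risk} tends to zero as soon as $L$ and $\Delta$ diverge, however slowly; take $\kappa=\sqrt\Delta$. In setting (i), a signal above $(\ell_p+\ell_s+L\Delta)v_N$ suffices, which has the form of the Gaussian threshold. In setting (ii) with $K\to\infty$, the single choice $\Delta=\log\log K$ works for every $q\in(1,2)$. Selection is then consistent once $\tau_{\min}$ exceeds a constant multiple of $(\log p/N)^{1-1/q}$.

To study optimality, fix any nonzero vector $r\in[0,\infty)^N$ of outcome magnitudes. Let $\cP(r)$ be the class of populations
\[
Y_i(z)=\mu(z)+\sigma(z)\varepsilon_ir_i,\qquad \mu(z)\in\mathbb R,\quad \sigma(z),\varepsilon_i\in\{-1,1\}.
\]

\begin{theorem}[Minimax signal threshold]\label{thm:minimax}
The following statements hold for every such $r$.
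\begin{enumerate}
\item[(i)] Let the design be nearly uniform. Suppose that a population in $\cP(r)$ satisfies Condition~\ref{cond:her} and
\[
\tau_{\min}>\frac{4+3\Delta}{\underline c}\cdot\frac{\|r\|_{(\ell_p)}}N .
\]
Then Algorithm~\ref{alg:new} errs with probability at most $C\overline c/(\underline c\Delta)+64/N$.
\item[(ii)] Let the allocation be arbitrary. Let $\bbM_0$ be a model that satisfies Condition~\ref{cond:her} and leaves $m\ge2$ of its candidates unselected. For every selection rule, even one that knows $r$ and $\bbM_0$, some population in $\cP(r)$ has target $\bbM_0$ plus one of these candidates and satisfies
\[
\tau_{\min}\ge\frac18\cdot\frac{\|r\|_{(\ell_m)}}N,\qquad \bbP(\hM=\bbM^\star)\le5m^{-1/4}.
\]
\end{enumerate}
\end{theorem}

The targets in part (ii) satisfy Condition~\ref{cond:her} and have $m\le p\le|\bbM_0|+m+K$. At any fixed error level, the two bounds therefore match up to a constant whenever $m\to\infty$ and $\log p=O(\log m)$. This holds, for example, if $K\to\infty$ and a fixed fraction of the candidates are null. The constant does not depend on $r$.

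Consider the magnitudes $r_i=(N/i)^{1/q}$ of Example~\ref{ex} in a nearly uniform design. For $1\le t^2\le N$ and $k=\lfloor t^2\rfloor$,
\[
\sum_{i\le k}r_i\le\|r\|_{(t)}\le4\sum_{i\le k}r_i+t\Big(\sum_{i>k}r_i^2\Big)^{1/2}.
\]
Both sides have order $N^{1/q}t^{2-2/q}$, so the minimax threshold over $\cP(r)$ has order $(\log p/N)^{1-1/q}$. By Corollary~\ref{cor}, Algorithm~\ref{alg:t} with the levels of SWD needs order $N^{1/q-1}\sqrt{\log N}$. It thus loses a factor of order at least $(\log N)^{1/q-1/2}$.

\section{Discussion}

Consistency of forward selection does not depend on a normal approximation. It holds as long as the estimated standard error is stable, and a change of critical value makes the procedure rate-optimal for arbitrary tails.

Several questions remain open. Our universal constants are large, so Theorem~\ref{thm:new} does not give a practical choice of $\Delta$ for a stated error level. The bounds in Theorem~\ref{thm:minimax} match only up to a constant and only for nearly uniform designs. Condition~\ref{cond:stable} is necessary in the worst-case sense of Proposition~\ref{prop:need}, and we do not claim that it is necessary for each individual population. Lastly, we need two units per arm, which excludes unreplicated and fractional designs.

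\begin{thebibliography}{99}
\small
\bibitem[Bahadur and Savage(1956)]{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122.
\bibitem[Bercu and Touati(2008)]{BT} Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18:1848--1869.
\bibitem[Bristiel and Caputo(2024)]{BC} Bristiel, A. and Caputo, P. (2024). Entropy inequalities for random walks and permutations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 60. arXiv:2109.06009, whose numbering we use.
\bibitem[Butucea et al.(2018)]{BNST} Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.}, 46:1837--1875.
\bibitem[Chen et al.(2026)]{CKW} Chen, X., Kiesel, J. W., and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.
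\bibitem[Dasgupta et al.(2015)]{DPR} Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. \emph{J. R. Stat. Soc. B}, 77:727--753.
\bibitem[Delyon(2009)]{Delyon} Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 14:752--779.
\bibitem[Devroye et al.(2016)]{DLLO} Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725.
\bibitem[Diaconis and Shahshahani(1981)]{DS} Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 57:159--179.
\bibitem[D\"umbgen et al.(2010)]{DGVW} D\"umbgen, L., van de Geer, S. A., Veraar, M. C., and Wellner, J. A. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}, 117:138--160.
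\bibitem[Freidling(2026)]{Freidling} Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.
\bibitem[Gao and Stoev(2020)]{GS} Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli}, 26:2605--2638.
\bibitem[Johnson and Schechtman(1989)]{JS} Johnson, W. B. and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. \emph{Ann. Probab.}, 17:789--808.
\bibitem[Kwapie\'n and Sch\"utt(1985)]{KS} Kwapie\'n, S. and Sch\"utt, C. (1985). Some combinatorial and probabilistic inequalities and their application to Banach space theory. \emph{Studia Math.}, 82:91--106.
\bibitem[Montgomery-Smith(1990)]{MS} Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109:517--522.
\bibitem[Nakamura and Emoto(2026)]{NE} Nakamura, T. and Emoto, R. (2026). Debiased and simultaneous inference for heterogeneous factorial effect modifiers via residualized Walsh--Hadamard scores. arXiv:2609.37382.
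\bibitem[Sandoval et al.(2026)]{Sandoval} Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
\bibitem[Shi, Wang and Ding(2025)]{SWD} Shi, L., Wang, J., and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. \emph{Ann. Statist.}, 53:506--530. arXiv:2301.12045, whose numbering we use.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\LARGE Supplementary material\end{center}

Section~\ref{sec:prelim} collects the probabilistic tools. The remaining subsections prove the results in the order in which they appear.

\section{Proofs}

\subsection{Preliminaries: some probabilistic results for random permutations}\label{sec:prelim}

Fix a list of arms $\zeta_1,\dots,\zeta_N$ in which $z$ appears $N(z)$ times. Complete randomization places unit $\pi(j)$ in slot $j$, and hence in arm $\zeta_j$, where $\pi$ is a uniform permutation of $[N]$. Note that $N\ge2Q\ge8$.

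An \emph{array} is a family of real numbers $x_i(z)$. It is \emph{centered} if $\sum_ix_i(z)=0$ for each $z$. Its \emph{realization} is the random vector $X$ with $X_j=x_{\pi(j)}(\zeta_j)$. Write $V(X)=\sum_j\Var X_j$. Let $[y]_b=\max\{-b,\min(y,b)\}$, applied coordinatewise to vectors.

Let $A$ be the symmetric matrix with one diagonal block for each arm. The block of an arm of size $n$ is $\sqrt{n/(n-1)}\,(I_n-n^{-1}\mathbf 1\mathbf 1^\top)$. For the centered array $x_i(z)=e_i(z)/\{QN(z)\}$, the vector $AX$ is a rearrangement of $\widehat R$. Therefore
\begin{equation}\label{eq:rep}
\htau_\cK-\tau_\cK=\sum_jg_\cK(\zeta_j)X_j,\qquad \hv=\|AX\|_2,\qquad \hth(t)=\|AX\|_{(t)} .
\end{equation}

We quote two published results.

\begin{lemma}\label{lem:quoted}
Let $\rho=N\log N/\log N!$.
\begin{enumerate}
\item[(i)] \citep[Corollary~1.14]{BC} For nonnegative functions $f_1,\dots,f_N$ on $[N]$,
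\[
\E\prod_jf_j(\pi(j))\le\prod_j\{\E f_j(\pi(j))^\rho\}^{1/\rho}.
\]
\item[(ii)] (\citealp{DS}; see also \citealp[Theorem~1.8]{BC}) Let $\pi^{jl}$ be $\pi$ with the values at $j$ and $l$ exchanged. For every real function $f$,
\[
\Var f(\pi)\le\frac1{4N}\sum_{j\ne l}\E\{f(\pi)-f(\pi^{jl})\}^2 .
\]
\end{enumerate}
\end{lemma}

In its original form, part (i) bounds the permanent of a nonnegative matrix by the product of the $\rho$-norms of its rows. We have divided both sides by $N!=N^{N/\rho}$.

\begin{lemma}[Properties of $A$]\label{lem:A}
The matrix $A$ has Euclidean operator norm at most $\sqrt2$. Both $A$ and $A^2$ have operator norm at most $2$ for $\|\cdot\|_\infty$, and $\|Ay\|_{(t)}\le2\|y\|_{(t)}\le8\|y\|_1$. Moreover,
\begin{equation}\label{eq:pairs}
(Ay)^\top Ay'=\sum_{j<l:\ \zeta_j=\zeta_l}\frac{(y_j-y_l)(y'_j-y'_l)}{N(\zeta_j)-1}.
\end{equation}
For the realizations $X$ and $U$ of any two arrays,
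\begin{equation}\label{eq:cov}
\E\{(AX)^\top AU\}=\frac N{N-1}\sum_j\Cov(X_j,U_j).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $I_n-n^{-1}\mathbf 1\mathbf 1^\top$ is a projection whose absolute row sums equal $2(n-1)/n$. This gives the operator norms. If $w$ is feasible in the definition of $\|\cdot\|_{(t)}$, then so is $Aw/2$, which gives the seminorm bound. Identity \eqref{eq:pairs} is the pairwise formula for a sample covariance. For distinct slots in one arm,
\[
\E\{(X_j-X_l)(U_j-U_l)\}=\frac{2N}{N-1}\Cov(X_j,U_j).
\]
Substituting this into \eqref{eq:pairs} gives \eqref{eq:cov}.
\end{proof}

\begin{lemma}[Variance bounds]\label{lem:var}
Let $X$ be the realization of an array.
\begin{enumerate}
\item[(i)] If $|F(y)-F(y')|\le L\|y-y'\|_1$ for all possible values $y,y'$ of $X$, then $\Var F(X)\le2L^2V(X)$.
\item[(ii)] If the entries of the array lie in $[-b,b]$, then $\Var\|AX\|_2^2\le32b^2V(X)$.
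\item[(iii)] If $b>0$ and $V_b=V([X]_b)>0$, then $\bbP(\|AX\|_2^2\le V_b/2)\le128b^2/V_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_{jl}=|x_{\pi(j)}(\zeta_j)-x_{\pi(l)}(\zeta_j)|$. Exchanging slots $j$ and $l$ changes $F(X)$ by at most $L(a_{jl}+a_{lj})$. As $l$ varies, $\pi(l)$ runs over all units, so $\sum_l\E a_{jl}^2=2N\Var X_j$. Lemma~\ref{lem:quoted}(ii) now gives (i).

The gradient of $\|Ay\|_2^2$ is $2A^2y$, whose coordinates are bounded by $4b$ on $[-b,b]^N$. Hence (ii) follows from (i).

Clipping reduces pairwise distances, so \eqref{eq:pairs} gives $\|AX\|_2^2\ge\|A[X]_b\|_2^2$. The right side has mean at least $V_b$ by \eqref{eq:cov}. Chebyshev's inequality and (ii) give (iii).
\end{proof}

The next lemma splits an array into two parts, both controlled by the first moment of the standard error.

\begin{lemma}[Decomposition]\label{lem:split}
Let $X$ be the realization of a centered array. There is a nonrandom $b\ge0$ such that $X'=[X]_b$ and $X''=X-X'$ satisfy
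\[
\Lambda:=(\E\|X'\|_2^2)^{1/2}+\E\|X''\|_1\le\sqrt8\,\E\|AX\|_2 .
\]
\end{lemma}

\begin{proof}
If $\sum_j\bbP(X_j\ne0)>1$, use continuity to choose $b>0$ with $\sum_j\E\min(X_j^2/b^2,1)=1$, and put $\xi=X'/b$. Otherwise put $b=0$ and $\xi_j=\sign X_j$. In both cases, $\xi_j$ is the same nondecreasing function of $X_j$ for all $j$, and
\[
|\xi_j|\le1,\qquad \E\|\xi\|_2^2\le1,\qquad \E(\xi^\top X)=b\,\E\|\xi\|_2^2+\E\|X''\|_1=\Lambda .
\]
By \eqref{eq:pairs}, $(A\xi)^\top AX=\sum_{j<l}T_{jl}$, where each $T_{jl}\ge0$ depends only on $\pi(j)$ and $\pi(l)$. By \eqref{eq:cov} and centering, $\sum_{j<l}\E T_{jl}\ge\Lambda$.

Given $\pi(j)$ and $\pi(l)$, each other $\pi(k)$ is uniform on $N-2$ units. Therefore
\[
\E\{\|\xi\|_2^2\mid\pi(j),\pi(l)\}\le2+\frac N{N-2}\le4 .
\]
When $T_{jl}>0$ we have $\xi\ne0$, and Jensen's inequality gives $\E\{\|\xi\|_2^{-1}\mid\pi(j),\pi(l)\}\ge1/2$. By Cauchy--Schwarz, $\sum_{j<l}T_{jl}\le\sqrt2\|\xi\|_2\|AX\|_2$. With the convention $0/0=0$, we conclude that
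\[
\E\|AX\|_2\ge\frac1{\sqrt2}\sum_{j<l}\E\frac{T_{jl}}{\|\xi\|_2}\ge\frac{\Lambda}{\sqrt8}.\qedhere
\]
\end{proof}

\begin{lemma}[An exponential identity]\label{lem:hyp}
Define the even functions $\psi(y)=\log(\sinh y/y)$ and $\phi(y)=y\coth y-1$, with $\psi(0)=\phi(0)=0$. For all real $y$,
\[
e^{y-\psi(y)}=1+y+\phi(y),\qquad \psi(y)+\phi(y)\le y[y]_2-\tfrac12([y]_2)^2 .
\]
\end{lemma}

\begin{proof}
The identity follows from $e^y=\cosh y+\sinh y$. For $y>0$, the expansion $y\coth y=1+\sum_{k\ge1}2y^2/(y^2+k^2\pi^2)$, in which $\pi$ is the usual constant, gives
\[
\psi'(y)=\sum_{k\ge1}\frac{2y}{y^2+k^2\pi^2}\le\frac y3,\qquad
\phi'(y)=\sum_{k\ge1}\frac{4yk^2\pi^2}{(y^2+k^2\pi^2)^2}\le\frac{2y}3 .
\]
In addition,
\[
\psi'(y)-1=\frac2{e^{2y}-1}-\frac1y\le0,\qquad \phi'(y)-1=\frac{(1-e^{-2y})/2-y}{\sinh^2y}\le0 .
\]
Thus $\psi'(y)+\phi'(y)\le\min(y,2)$. Integrating from zero proves the inequality for $y\ge0$, and both sides are even.
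\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}

Let $m=|\bbC|$, so that $2m\le2Q\le N$. Define
\[
M(y)=\max_{\cK\in\bbC}\Big|\sum_jg_\cK(\zeta_j)y_j\Big|,\qquad F(y)=M(y)-\|Ay\|_{(\ell_m)},\qquad u=\sqrt{2\rho\log(2m)} .
\]
By Lemma~\ref{lem:A}, $|F(y)-F(y')|\le9\|y-y'\|_1$. In Steps 1--3, $X$ is the realization of an arbitrary centered array, and we prove
\begin{equation}\label{eq:L2}
\E F(X)_+\le C\,V(X)^{1/2}.
\end{equation}
Step 4 replaces the second moment by $\bv$.

\medskip\noindent\textbf{Step 1: an exponential bound with a common correction.}
Fix $\lambda>0$ and signs $a_1,\dots,a_N$. By Lemma~\ref{lem:hyp} and $\E X_j=0$,
\[
\E\exp\{\lambda a_jX_j-\psi(\lambda X_j)\}=1+\E\phi(\lambda X_j)\le\exp\{\E\phi(\lambda X_j)\}.
\]
Put $\Psi=\sum_j\{\psi(\lambda X_j)+\E\phi(\lambda X_j)\}$, which does not depend on the signs. Lemma~\ref{lem:quoted}(i) yields
\[
\E\exp\Big\{\rho^{-1}\Big(\lambda\sum_ja_jX_j-\Psi\Big)\Big\}\le1 .
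\]
Summing over the $2m$ sign vectors $\pm(g_\cK(\zeta_j))_j$ gives $\E\exp[\{\lambda M(X)-\Psi\}/\rho]\le2m$. Let $\omega=[\lambda X]_2$. Jensen's inequality and Lemma~\ref{lem:hyp} imply
\begin{equation}\label{eq:step1}
\lambda\E M(X)\le\frac{u^2}2+\E\Psi\le\frac{u^2-\E\|\omega\|_2^2}2+\lambda\E(\omega^\top X).
\end{equation}

\medskip\noindent\textbf{Step 2: the choice of $\lambda$.}
If $4\sum_j\bbP(X_j\ne0)>u^2$, use continuity to choose $\lambda$ with $\E\|\omega\|_2^2=u^2$ in \eqref{eq:step1}. Otherwise put $\omega_j=2\sign X_j$ and use $M(X)\le\|X\|_1$. In both cases, $\omega$ is the realization of an array with entries in $[-2,2]$, and
\[
\E\|\omega\|_2^2\le u^2,\qquad \E M(X)\le\E(\omega^\top X)\le\E\{(A\omega)^\top AX\}.
\]
The last inequality uses \eqref{eq:cov} and centering.

\medskip\noindent\textbf{Step 3: comparison with the observable threshold.}
Put $w=A\omega$, so that $\|w\|_\infty\le4$. If $\|w\|_2>\ell_m$, rescale $w$ to length $\ell_m$ to make it feasible for $\|\cdot\|_{(\ell_m)}$. Applying Cauchy--Schwarz to the part that was removed gives
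\begin{equation}\label{eq:step3}
w^\top AX\le\|AX\|_{(\ell_m)}+(\|w\|_2-\ell_m)_+\|AX\|_2 .
\end{equation}
Let $u_1=u\sqrt{N/(N-1)}$. By \eqref{eq:cov} and Lemma~\ref{lem:var}(ii), $\E\|w\|_2^2\le u_1^2$ and $\Var\|w\|_2^2\le128u^2$. Hence
\[
\E(\|w\|_2-u_1)_+^2\le\frac{\E(\|w\|_2^2-u_1^2)_+^2}{4u_1^2}\le32 .
\]
Stirling's formula gives $0\le\rho N/(N-1)-1\le C/\log N$. Since $2m\le N$,
\[
(u_1-\ell_m)^2\le u_1^2-\ell_m^2=2\log2+2\Big(\frac{\rho N}{N-1}-1\Big)\log(2m)\le C .
\]
Thus $\E(\|w\|_2-\ell_m)_+^2\le C$. Also $\E\|AX\|_2^2\le2V(X)$. Taking expectations in \eqref{eq:step3}, and using Cauchy--Schwarz and Step 2, we get $\E F(X)\le CV(X)^{1/2}$. Lemma~\ref{lem:var}(i) gives $\Var F(X)\le162V(X)$. These two bounds prove \eqref{eq:L2}.

\medskip\noindent\textbf{Step 4: removal of the second moment.}
Take the array in \eqref{eq:rep} and split it as in Lemma~\ref{lem:split}. The vector $\widetilde X=X'-\E X'$ is the realization of a centered array, and $X-\widetilde X=X''-\E X''$. By \eqref{eq:L2} and the Lipschitz property of $F$,
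\[
\E F(X)_+\le C\,V(\widetilde X)^{1/2}+18\,\E\|X''\|_1\le C\Lambda\le C\bv .
\]
By \eqref{eq:rep}, this is the assertion of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:t}}

Theorem~\ref{thm:max}, Markov's inequality and Condition~\ref{cond:stable} have the following consequence. For each fixed $c>0$ and each nonrandom sequence of nonempty collections $\bbC$,
\begin{equation}\label{eq:whp}
\bbP\Big\{\max_{\cK\in\bbC}|\htau_\cK-\tau_\cK|<(\ell_{|\bbC|}+c\sqrt{\log N})\hv\Big\}\to1 .
\end{equation}
Below we consider only orders with $p_d\ge1$. Since $p_d<N$, the Gaussian tail bounds give, uniformly in $d$,
\begin{equation}\label{eq:td}
t_d^2=2\log p_d+2\delta'\log N+O(\log\log N),\qquad t_d=\Theta(\sqrt{\log N}).
\end{equation}

\medskip\noindent\textbf{Step 1: the null candidates.}
Because $D$ may diverge, we merge the orders into a bounded number of groups. For $k=1,\dots,\lceil4/\delta'\rceil$, let $\mathbb G_k$ be the union of those $\bbC_d^\star$ with
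\[
N^{(k-1)\delta'/4}\le p_d<N^{k\delta'/4}.
\]
If order $d$ belongs to group $k$, then $|\mathbb G_k|\le Dp_dN^{\delta'/4}$. Since $D\le\log_2N$, \eqref{eq:td} gives $t_d^2-\ell_{|\mathbb G_k|}^2\ge\delta'\log N$ for large $N$. Hence $t_d-\ell_{|\mathbb G_k|}\ge c\sqrt{\log N}$ for a fixed $c>0$. Apply \eqref{eq:whp} to each nonempty group. With probability tending to one,
\[
|\htau_\cK|<t_d\hv\qquad\text{for all } d\text{ and all }\cK\in\bbC_d^\star\setminus\bbM_d^\star .
\]

\medskip\noindent\textbf{Step 2: proof of (i).}
If $s\ge1$, apply \eqref{eq:whp} to $\bbM^\star$, with $c$ so small that $c\sqrt{\log N}\le\epsilon t_d$ for all $d$. The signal condition then shows that, with probability tending to one, $|\htau_\cK|>t_d\hv$ for all $d$ and all $\cK\in\bbM_d^\star$.

Suppose that this event and the event of Step 1 both hold. If all orders below $d$ have been selected correctly, then $\hC_d=\bbC_d^\star$ and the threshold at order $d$ is $t_d\hv$. Condition~\ref{cond:her} then gives $\hM_d=\bbM_d^\star$. Induction on $d$ proves (i).

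\medskip\noindent\textbf{Step 3: proof of (ii).}
We may assume $s\ge1$. From each nonempty $\bbM_d^\star$, choose an index $\cK_d$ that minimizes $|\tau_\cK|$. There are at most $D$ such indices, and $\ell_D=o(\sqrt{\log N})$. By \eqref{eq:whp}, with probability tending to one, $|\htau_{\cK_d}-\tau_{\cK_d}|\le\epsilon t_d\hv$ for all of them. On the event $\hM=\bbM^\star$, the threshold at order $d$ is $t_d\hv$, so $|\htau_{\cK_d}|>t_d\hv$. The triangle inequality proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Let $X$ be as in \eqref{eq:rep}.

\medskip\noindent(i) We have $\E\hv^2=v_N^2$, so $\bv\le v_N$. Also $V(X)=(1-N^{-1})v_N^2$. Fix $\epsilon>0$ and put $b=\epsilon v_N$. The Lindeberg condition gives $\E\|X-[X]_b\|_2^2=o(v_N^2)$. The triangle inequality for $V(\cdot)^{1/2}$ then gives $V([X]_b)\ge v_N^2/2$ for large $N$. By Lemma~\ref{lem:var}(iii), $\bbP(\hv\le v_N/2)\le256\epsilon^2$. Since $\epsilon$ is arbitrary, this probability tends to zero.

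\medskip
For the other two parts, let $U_j=e_{\pi(j)}(\zeta_j)$. In a nearly uniform design,
\begin{equation}\label{eq:compare}
\frac{\|AU\|_2}{\overline cN}\le\hv\le\frac{\|AU\|_2}{\underline cN},\qquad \hth(t)\le\frac{2\|U\|_{(t)}}{\underline cN}.
\end{equation}

\medskip\noindent(ii) Integrating the upper tail bound gives, uniformly over $j$ and $y\ge1$,
\[
\E([U_j]_y)^2=O(y^{2-q}),\qquad \E|U_j-[U_j]_y|=O(y^{1-q}).
\]
Take $y=(N/t^2)^{1/q}$, so that $Ny^{-q}=t^2$. Then
\[
\E\|U\|_{(t)}\le t\,\E\|[U]_y\|_2+4\,\E\|U-[U]_y\|_1=O(t^2y).
\]
By \eqref{eq:compare}, this proves the bound on $\E\hth(t)$. The case $t=1$ gives $\bv=O(v_N)$.

Next fix $L\ge1/c_1$ and take $y=N^{1/q}/L$. Since $\E U_j=0$, we have $|\E[U_j]_y|=O(y^{1-q})$. For large $N$,
\[
\Var[U_j]_y\ge c_1y^{2-q}-O(y^{2-2q})\ge c_1y^{2-q}/2 .
\]
Thus $V([U]_y)\ge c_1L^qy^2/2$, and Lemma~\ref{lem:var}(iii) gives
\[
\bbP\big(\|AU\|_2^2\le c_1L^{q-2}N^{2/q}/4\big)\le256/(c_1L^q).
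\]
Since $L$ can be arbitrarily large, \eqref{eq:compare} gives $v_N/\hv=\OP(1)$.

\medskip\noindent(iii) By \eqref{eq:cov}, $\E\|AU\|_2^2\le2T$, which gives the bound on $\bv$. Expanding \eqref{eq:pairs},
\[
\|AU\|_2^2=\|U\|_2^2-B,\qquad B=\sum_{j\ne l:\ \zeta_j=\zeta_l}\frac{U_jU_l}{N(\zeta_j)-1}.
\]
Every unit occupies one slot, so $\|U\|_2^2\ge\eta T$. By \eqref{eq:cov}, $\E B\le0$.

It remains to bound $\Var B$. Exchanging two slots in the same arm leaves $B$ unchanged. Let $m_j$ be the average of $U_k$ over the slots $k\ne j$ in arm $\zeta_j$. Exchanging slots $j$ and $l$ in different arms changes $B$ by
\[
2\{e_{\pi(l)}(\zeta_j)-e_{\pi(j)}(\zeta_j)\}m_j+2\{e_{\pi(j)}(\zeta_l)-e_{\pi(l)}(\zeta_l)\}m_l .
\]
Neither $m_j$ nor $m_l$ involves slot $j$ or slot $l$. For distinct slots $k,k'$ and any arm $z$,
\[
\E\{e_{\pi(k)}(z)^2e_{\pi(k')}(z)^2\}\le\frac{T^2}{N(N-1)} .
\]
By Jensen's inequality, each of the four terms in the change has second moment at most $4T^2/\{N(N-1)\}$. Their sum has second moment at most $64T^2/\{N(N-1)\}$. Lemma~\ref{lem:quoted}(ii) gives $\Var B\le16T^2/N$, and hence $\bbP(B>\eta T/2)\le64/(\eta^2N)$. Outside this event, $\|AU\|_2^2\ge\eta T/2$. Now apply \eqref{eq:compare}. \qed

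\subsection{Proof of Proposition~\ref{prop:need}}

Put $a=\kappa\sqrt{2/N}$, and note that $N$ is even. Define
\[
Y_i^{\rm I}(z)=az_1+(-1)^i,\qquad Y_i^{\rm II}(z)=Y_i^{\rm I}(z)-2Na\,\mathbf 1\{i=1,\ z_1=1\}.
\]
In population I, the only nonzero effect is $\tau_{\{1\}}=a$. In population II, every arm has mean $-a$, so the target is empty. Both satisfy Condition~\ref{cond:her}.

By Lemma~\ref{lem:A}, $\hv^{\rm I}\le\sqrt{2/N}=a/\kappa$ for every assignment. This proves the signal bound, which is vacuous in population II. By Proposition~\ref{prop:stable}(iii) with $T=N$ and $\eta=1$, we have $\hv^{\rm I}\ge(2N)^{-1/2}$ with probability at least $1-64/N$.

With probability $1/2$, unit 1 receives $z_1=-1$, and the two populations produce identical data. Otherwise their vectors $\widehat R$ differ by a vector of length $2a$, because each column of $A$ has length one. In that case,
\[
\hv^{\rm I}\le2a-\hv^{\rm I}\le\hv^{\rm II}\le\hv^{\rm I}+2a .
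\]
Thus, in both populations, $\hv\ge\hv^{\rm I}$ and $\bv\le2a=4\kappa(2N)^{-1/2}$. This proves the stability bound.

When the data are identical, a rule is wrong for at least one of the two populations. Its two error probabilities therefore sum to at least $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:new}}

Let $\bbC^\star=\bigcup_d\bbC_d^\star$. Apply Theorem~\ref{thm:max} to $\bbC^\star$ and, if $s\ge1$, to $\bbM^\star$. By Markov's inequality, both remainders are at most $\Delta\bv/\kappa$ with probability at least $1-C\kappa/\Delta$. Hence, outside an event of probability at most \eqref{eq:risk},
\begin{align*}
|\htau_\cK-\tau_\cK|&\le h(p)&&\text{for all }\cK\in\bbC^\star,\\
|\htau_\cK-\tau_\cK|&\le h(s)&&\text{for all }\cK\in\bbM^\star,
\end{align*}
and $\tau_{\min}>h(p)+h(s)$. We work on this event. Then $|\htau_\cK|>h(p)$ on $\bbM^\star$, and $|\htau_\cK|\le h(p)$ on $\bbC^\star\setminus\bbM^\star$.

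Suppose first that $P<p$, so that $h(P)\le h(p)$. Condition~\ref{cond:her} and the monotonicity of $\mathtt H_d$ give, by induction on $d$, that $\hC_d\supset\bbC_d^\star$ and $\hM_d\supset\bbM_d^\star$. This pass tests at least $p>P$ candidates and is rejected.

For $P=p$, the same induction gives $\hC_d=\bbC_d^\star$ and $\hM_d=\bbM_d^\star$. This pass tests exactly $p$ candidates and is accepted. Hence $\hM=\bbM^\star$, and the second displayed inequality gives the coverage statement.

For the last assertion, recall that $y\mapsto\|Ay\|_{(t)}$ is $8$-Lipschitz for $\|\cdot\|_1$. Compare $X$ with $X'$ from Lemma~\ref{lem:split}, and apply Lemma~\ref{lem:var}(i) to $X'$. For every $t\ge0$, this gives
\[
\E|\hth(t)-\E\hth(t)|\le8\sqrt2\,V(X')^{1/2}+16\,\E\|X''\|_1\le C\bv .
\]
Under the stated bound on $\tau_{\min}$, the last event in \eqref{eq:risk} implies
\[
|\hth(\ell_p)-\E\hth(\ell_p)|+|\hth(\ell_s)-\E\hth(\ell_s)|+2\Delta\hv>L\Delta\bv .
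\]
The left side has mean at most $C\Delta\bv$, so Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\noindent(i) The matrix $A$ annihilates vectors that are constant within arms. Hence $\widehat R$ is a rearrangement of $Ay$, where
\[
y_j=\frac{\sigma(\zeta_j)\varepsilon_{\pi(j)}r_{\pi(j)}}{QN(\zeta_j)} .
\]
By Lemma~\ref{lem:A}, every assignment satisfies
\[
\hth(\ell_s)\le\hth(\ell_p)\le\frac{2\|r\|_{(\ell_p)}}{\underline cN},\qquad \hv\le\frac{\sqrt2\,\|r\|_2}{\underline cN}.
\]
Since $p\ge2$, we have $\ell_p\ge1$ and $\|r\|_2\le\|r\|_{(\ell_p)}$. The last term in \eqref{eq:risk} is therefore zero.

In $\cP(r)$, the magnitude $|e_i(z)|$ does not depend on $z$. Take $\kappa=2\overline c/\underline c$. If $T>0$, Proposition~\ref{prop:stable}(iii) with $\eta=1$ gives $\bbP(\kappa\hv<\bv)\le64/N$. If $T=0$, then $\bv=0$ and this probability is zero. Theorem~\ref{thm:new} now proves (i).

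\medskip\noindent(ii) Put $\mu(z)=\|r\|_1\sum_{\cK\in\bbM_0}g_\cK(z)$. For each unselected candidate $\cL$ and each sign vector $\varepsilon$, consider the population
\begin{equation}\label{eq:hard}
Y_i(z)=\mu(z)+g_\cL(z)\varepsilon_ir_i .
\end{equation}
The effects in $\bbM_0$ equal $\|r\|_1$, the effect $\tau_\cL$ equals $\varepsilon^\top r/N$, and all other effects are exactly zero. Call $\varepsilon$ \emph{good} if $\varepsilon^\top r\ge\|r\|_{(\ell_m)}/8$. Since $0<\|r\|_{(\ell_m)}\le4\|r\|_1$, every good $\varepsilon$ gives the required target and the required bound on $\tau_{\min}$. The vector of all ones is good, which settles the case $m\le625$. Assume from now on that $m>625$, and put $u=\ell_m/2$. Then $u^2=(\log m)/2>3$.

\medskip\noindent\textbf{Step 1: a prior under which $\varepsilon$ is often good.}
We draw independent signs with $\E\varepsilon_i=\omega_i$, where $\omega\in[0,1]^N$ and $\|\omega\|_2\le u$. If $r$ has at most $u^2$ nonzero entries, take $\omega_i=\mathbf 1\{r_i>0\}$. Then $\varepsilon$ is always good.

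Otherwise choose $\lambda>0$ so that $\omega_i=\min(1,\lambda r_i)$ satisfies $\|\omega\|_2=u$. Write $r=\omega/\lambda+r''$, where $r_i''=(r_i-1/\lambda)_+$. With $\gamma=\omega^\top r$,
\[
\gamma=u^2/\lambda+\|r''\|_1,\qquad \|r\|_{(\ell_m)}\le2u^2/\lambda+4\|r''\|_1\le4\gamma .
\]
Generate $\varepsilon_i$ from independent Bernoulli variables $B_i$ with mean $\omega_i$: set $\varepsilon_i=1$ if $B_i=1$, and draw a fair sign otherwise. The sum $\sum_iB_ir_i$ has mean $\gamma$. Because $\omega_i<1$ forces $r_i<1/\lambda$, its variance is
\[
\sum_i\omega_i(1-\omega_i)r_i^2\le\gamma/\lambda\le\gamma^2/u^2 .
\]
Cantelli's inequality gives $\bbP(\sum_iB_ir_i\ge\gamma/2)\ge u^2/(u^2+4)>2/5$. Given the $B_i$, the rest of $\varepsilon^\top r$ is symmetric about zero. Hence $\varepsilon$ is good with probability at least $1/5$.

\medskip\noindent\textbf{Step 2: the candidate cannot be identified.}
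Let $\bbP_\cL$ be the law of the data when $\varepsilon$ is drawn from this prior, independently of the assignment, and the population is \eqref{eq:hard}. The data are equivalent to the assignment together with the signs
\[
\chi_i=\{Y_i-\mu(Z_i)\}/r_i\qquad(r_i>0).
\]
Given the assignment, these signs are independent with means $\omega_ig_\cL(Z_i)$. Let $\bbP_0$ be the law with the same assignment mechanism and independent fair signs. The likelihood ratio of $\bbP_\cL$ to $\bbP_0$ is $\prod_{i:r_i>0}\{1+\omega_ig_\cL(Z_i)\chi_i\}$. Its second moment under $\bbP_0$ is
\[
\prod_i(1+\omega_i^2)\le e^{u^2}=m^{1/2}.
\]
The $m$ events $\{\hM=\bbM_0\cup\{\cL\}\}$ are disjoint, so one of them has $\bbP_0$-probability at most $1/m$. For that $\cL$, Cauchy--Schwarz gives
\[
\bbP_\cL(\hM=\bbM_0\cup\{\cL\})\le(m^{1/2}\cdot m^{-1})^{1/2}=m^{-1/4}.
\]
The left side is the prior average over $\varepsilon$ of the corresponding randomization probabilities. By Step 1, some good $\varepsilon$ has randomization probability at most $5m^{-1/4}$. The population \eqref{eq:hard} with this $\cL$ and this $\varepsilon$ proves (ii). \qed

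\end{document}
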